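# Worst-case cost of black-box sensitivity analysis and orthogonal approximation for reaction networks: the direct method versus random time change

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reaction networks with $d$ uncertain rate constants, uniformly distributed on $[0,1]^d$, and a bounded output at a fixed time. The total rate of the reactions carrying these constants has a fixed bound. A scheme runs an exact simulator $n$ times. It may choose the rate constants and reuse random numbers, but it sees only the outputs. We study the worst-case mean squared error of estimating the conditional expectation and variance, their linear projection coefficients, and the square roots of their main sensitivity indices.

Let $d$ be large and $\log d\le n\le\sqrt d$. For Gillespie's direct method the minimax error has order $\sqrt{(\log d)/n}$, which is attainable without reusing random numbers. The hard networks have polynomially many reactions for nonadaptive schemes and exponentially many for adaptive ones. For the random time change method, nonadaptive schemes which switch reactions off attain $n^{-1+o(1)}\log d$, and $(\log d)/n$ for the linear coefficients. For a thinning construction, an adaptive scheme attains $(\log d)/n$ for all these quantities, and no exact simulator allows a smaller order.

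## Introduction

A Markov chain model of a reaction network can be simulated exactly in many ways. Two standard ones are Gillespie's direct (GD) method [14] and the random time change (RTC) method [11, 22]. Each represents an output as a function $f(k,R)$ of the rate constants $k$ and a noise variable $R$. For a fixed $k$ all exact methods give the same distribution. They differ once the same $R$ is used with several values of $k$, as is usual in sensitivity analysis.

Badowski [6] constructed unbiased schemes for the sensitivity indices and orthogonal projection coefficients of conditional moments. He compared them by their inefficiency constants, that is, by variance times the number of runs. In his experiments these constants depended on the simulation method and on the order of reactions in the GD method. For a model with many births and many deaths, one of them differed by a factor of almost fifty between RTC and a reordered GD method, although some other estimators slightly favoured GD. He proposed comparing different ways of approximating conditional moments, among them direct estimation of coefficients and regularized least squares. Such experiments leave open whether the differences belong to particular estimators or to the simulation methods themselves.

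The theory of couplings for reaction networks is mostly concerned with finite differences. It includes the common reaction path method of Rathinam, Sheppard and Khammash [22], Anderson's split coupling [2], the relation between the two [3], and the stacked coupling [5]. Anderson and Ma [4] recently extended the last of these to many paths, using $d+1$ paths per replication for $d$ derivatives. Polynomial approximations of conditional moments were built by Fagiano and Khammash [12], and least squares for very noisy simulators was analysed by Adcock et al. [1]. We know of no earlier lower bound, valid for all estimators, which separates the convergence rates of two exact simulation methods.

In this work we prove such a separation for networks with $d$ uncertain rate constants, when the uncertain reactions have total rate at most $\Lambda$ and only a bounded output is observed. Take $d$ to be a sufficiently large power of $1/\varepsilon$. Approximating the conditional expectation or variance with root mean squared error $\varepsilon$ then takes $\varepsilon^{-4+o(1)}$ runs of the GD method in the worst case, and $\varepsilon^{-2+o(1)}$ runs of the RTC method. For the linear projection coefficients studied in [6], the best worst-case inefficiency constant has order $d$ for GD and is $O(\log d)$ for RTC. We also give a thinning construction whose error has the smallest order possible for any exact simulator when $\log d\le n\le\sqrt d$.

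The upper bounds rest on a structural property. For fixed noise, the RTC output is a shallow decision tree as a function of which reactions are switched on. It can therefore be recovered from about $\log d$ runs. In the GD method one uniform variable selects among all reactions, so a change of any rate constant can move the selection along a long list of unrelated reactions. We show that this can make reused noise as uninformative as fresh noise.

The restrictions of the results are as follows.

- We count only simulator runs, and our constants grow rapidly with $\Lambda$.
- The RTC schemes set some rate constants to zero. The lower bounds allow this too.
- The GD lower bound uses many reactions with known rates, and rate constants shared between reactions. Polynomially many reactions suffice against nonadaptive schemes, such as those of [6]. Against adaptive schemes we use exponentially many.
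- The black-box assumption matters. If paths and rates can be inspected, likelihood ratios (see e.g. [19]) give mean squared error $O(1/n)$ for every construction.

Several tools are borrowed. We use multilevel Monte Carlo [13, 15] and its unbiased randomization [23], the anchored decomposition [20], and covering sets of the Boolean cube [16]. Recovering shallow trees from queries is a standard problem of learning theory [9]. Bisection for relevant variables appears in [7, 8]. The rate $\sqrt{(\log d)/n}$ is the familiar one for regression over $\ell^1$ balls [21].

Chapter 1 recalls the models, constructions and estimands. Chapter 2 states and proves the new results. Standard inequalities and the two longest proofs are placed in the appendices.

# Chapter 1. Literature overview

## 1.1. Reaction networks with uncertain rate constants

**Definition 1.** Let $d\ge2$ and $\Lambda>0$. A network of class $\mathcal N(d,\Lambda)$ consists of a set $\mathcal Y$ of vectors of particle numbers, an initial state $x_0\in\mathcal Y$, an output function $\varphi:\mathcal Y\to[0,1]$, and a finite ordered list of reactions. The $j$th reaction has transition vector $\zeta_j$ and rate
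$$a_j(k,x)=k_{\iota(j)}\,b_j(x),\qquad k\in[0,1]^d,$$
where $\iota(j)\in\{0,\dots,d\}$ and $k_0=1$. Each $b_j$ is bounded and nonnegative, and vanishes if $x+\zeta_j\notin\mathcal Y$. We require
$$\sum_{j:\,\iota(j)\ne0}b_j(x)\le\Lambda,\qquad x\in\mathcal Y. \tag{1}$$

Reactions with $\iota(j)=0$ are called known. The class puts no uniform bound on their rates, or on the numbers of species and reactions.

Let $Y$ be the Markov chain with these rates, started at $x_0$. Its output is $\varphi(Y_1)$. We write $m(k)$ and $v(k)$ for the expectation and variance of the output.

Throughout, $c$ and $C$ denote positive constants which depend only on $\Lambda$ and may change from line to line. Logarithms are natural unless a base is shown.

## 1.2. Constructions

A *construction* assigns to every network a noise variable $R$ and a measurable function $f$ with values in $\varphi(\mathcal Y)$, such that $f(k,R)$ is distributed as the output for each $k$.

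**Construction 1 (GD).** The noise consists of independent variables $E_i\sim\mathrm{Exp}(1)$ and $U_i\sim\mathrm U(0,1)$. In the $i$th step, at a state $x$, let $q=\sum_ja_j(k,x)$. If $q=0$, the path stays at $x$. Otherwise it waits for time $E_i/q$, and then the first reaction $j$ with $a_1(k,x)+\dots+a_j(k,x)\ge U_iq$ fires.

**Construction 2 (RTC).** The noise consists of independent unit rate Poisson processes $N_j$, and $Y$ is the unique solution of
$$Y_t=x_0+\sum_j\zeta_jN_j\Big(\int_0^ta_j(k,Y_s)\,ds\Big). \tag{2}$$

In both cases $f(k,R)=\varphi(Y_1)$.

## 1.3. Estimands, schemes, and inefficiency constants

Let $K$ have the uniform distribution $\mu$ on $[0,1]^d$, and put $\psi(x)=\sqrt{12}\,(x-\frac12)$. For $g\in L^2(\mu)$ define
$$\mathrm{lin}_l(g)=\mathbb E\big(g(K)\psi(K_l)\big),\qquad \mathrm{sd}_l(g)=\sqrt{\mathrm{Var}\,\mathbb E(g(K)\mid K_l)},\qquad l=1,\dots,d .$$
Thus $\mathrm{lin}(m)$ and $\mathrm{lin}(v)$ are the linear projection coefficients denoted $cE$ and $cVar$ in [6], and $\mathrm{sd}_l^2$ is the main sensitivity index. Our *six estimands* are
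$$m,\ v\in L^2(\mu),\qquad \mathrm{lin}(m),\ \mathrm{lin}(v),\ \mathrm{sd}(m),\ \mathrm{sd}(v)\in\mathbb R^d .$$
The symbol $\|\cdot\|$ denotes the norm of $L^2(\mu)$ or the Euclidean norm.

Main effects are mutually orthogonal, so both maps $\mathrm{lin}$ and $\mathrm{sd}$ are 1-Lipschitz. Writing a covariance as half the mean product of differences of two independent copies, we also obtain, for $a\ge0$,
$$
\begin{aligned}
\partial_lg\ge a\ &\Longrightarrow\ \mathrm{sd}_l(g)\ge\mathrm{lin}_l(g)\ge a/\sqrt{12},\\
|\partial_lg|\le a\ &\Longrightarrow\ |\mathrm{lin}_l(g)|\le\mathrm{sd}_l(g)\le a/\sqrt{12}.
\end{aligned}\tag{3}
$$

**Definition 2.** Let $R_1,R_2,\dots$ be independent copies of $R$. A *scheme* is a possibly randomized procedure which requests pairs $(k,i)\in[0,1]^d\times\mathbb N_+$, receives the values $f(k,R_i)$, and returns an estimate. It may depend on $d$, $\Lambda$ and the construction, but not on the network. It is *nonadaptive* if all its requests are drawn before any value is received.

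This widens the notion of a scheme from [6] by allowing chosen parameter values, adaptation and a random number of evaluations.

For a given construction and estimand, let $\mathrm{err}(n)$ be the infimum, over schemes with at most $n$ evaluations, of the supremum over $\mathcal N(d,\Lambda)$ of the mean squared error. The *worst-case inefficiency constant* of an unbiased scheme is the supremum of its expected number of evaluations times the supremum of its variance.

# Chapter 2. Own research

## 2.1. Minimax errors and inefficiency constants for different constructions

Our third construction is a variant of Poisson thinning [5, 18] in which the state and the rate constant are tested separately.

**Construction 3 (double thinning, DT).** The noise consists of independent unit intensity Poisson point processes on $[0,1]\times[0,\infty)\times[0,1]$, one for each reaction. A point $(t,u,\theta)$ of the $j$th process makes reaction $j$ fire at time $t$ if $u\le b_j(Y_{t-})$ and $\theta\le k_{\iota(j)}$.

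Reaction $j$ then has intensity $k_{\iota(j)}b_j(Y_{t-})$, so the construction is exact.

**Theorem 3.** *The following holds on $\mathcal N(d,\Lambda)$ for each of the six estimands. The lower bounds assume that $d\ge d_0$, where $d_0$ is an absolute constant.*

*(a) For every construction, a nonadaptive scheme which never reuses a noise variable gives*
$$\mathrm{err}(n)\le C\sqrt{\frac{\log d}{n}} .$$
*For every construction and $\log d\le n\le\sqrt d$, we have $\mathrm{err}(n)\ge c\,(\log d)/n$.*

*(b) For the GD construction,*
$$\mathrm{err}(n)\ge c\sqrt{\frac{\log d}{n}}\quad\text{if }\log d\le n\le d,\qquad \mathrm{err}(n)\ge c\min\Big\{\frac1{\sqrt n},\frac dn\Big\}\quad\text{for all }n .$$
*These bounds already hold for first-order mass action networks with one molecule. Networks with at most $Cdn^7$ reactions suffice against nonadaptive schemes, and networks with at most $Cdn2^{6n}$ reactions suffice against all schemes.*

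*(c) For the RTC construction, a nonadaptive scheme gives*
$$\mathrm{err}(n)\le Ce^{C\sqrt{\log n}}\,\frac{\log d}{n}.$$
*For $\mathrm{lin}(m)$ and $\mathrm{lin}(v)$, a nonadaptive scheme gives $\mathrm{err}(n)\le C(\log d)/n$.*

*(d) For the DT construction, $\mathrm{err}(n)\le C(\log d)/n$.*

**Theorem 4.** *On $\mathcal N(d,\Lambda)$ with $d\ge d_0$, the infimum of the worst-case inefficiency constants of unbiased schemes for $\mathrm{lin}(m)$, or for $\mathrm{lin}(v)$, lies between $cd$ and $Cd$ for the GD construction. For the RTC construction it is at most $C\log d$. For the DT construction, the functions $m$ and $v$ themselves have unbiased schemes with worst-case inefficiency constant at most $C\log d$.*

The last statement covers all coefficients in any orthonormal basis at once.

We shall use two reductions. First, $f^2$ is the output of the same network with $\varphi$ replaced by $\varphi^2$. Denote its expectation by $m_2$. If the estimate $\hat m$ is truncated to $[0,1]$, then
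$$\|\hat m_2-\hat m^2-v\|\le\|\hat m_2-m_2\|+2\|\hat m-m\|.$$
Since $\mathrm{lin}$ and $\mathrm{sd}$ are Lipschitz, an upper bound for $m$ gives one of the same order for all six estimands. Second, for the same reason, lower bounds need only be proved for the four vector estimands.

## 2.2. Power series of conditional expectations

**Lemma 5.** *For every network in $\mathcal N(d,\Lambda)$ we have $m(k)=\sum_\nu\gamma_\nu k^\nu$ on $[0,1]^d$, where*
$$\sum_{|\nu|=j}|\gamma_\nu|\le\frac{(2\Lambda)^j}{j!},\qquad j\ge0. \tag{4}$$

*Proof.* Write the generator as $\mathcal A_0+\mathcal A$, where $\mathcal A_0$ contains the known reactions, and put $P_t=e^{t\mathcal A_0}$. Both operators are bounded. Iterating Duhamel's formula gives
$$m(k)=\sum_{j\ge0}\ \int_{0<t_1<\dots<t_j<1}\big(P_{t_1}\mathcal AP_{t_2-t_1}\cdots\mathcal AP_{1-t_j}\varphi\big)(x_0)\,dt .$$
Consider functions on $\mathcal Y$ whose values are polynomials in $k$. Norm them by the supremum over $\mathcal Y$ of the sum of the absolute values of the coefficients. In this norm $P_t$ is a contraction. By (1), $\mathcal A$ has norm at most $2\Lambda$. The $j$th term is homogeneous of degree $j$ in $k$, and the simplex has volume $1/j!$. ∎

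*Proof of the upper bound in Theorem 3(a).* Evaluate $f(K^{(t)},R_t)$ for $t\le n$, with independent $K^{(t)}\sim\mu$. Fit a function by least squares in the class of series satisfying (4). This class is compact in the uniform norm and bounded by $e^{2\Lambda}$. There are at most $d^j$ monomials of degree $j$. By (A.1) and (A.2) from Appendix A, the mean squared error is at most
$$C\sum_{j\ge0}\frac{(2\Lambda)^j}{j!}\sqrt{\frac{2\log(2d^j)}n}\le C\sqrt{\frac{\log d}n}. \qquad∎$$

## 2.3. Outputs as decision trees

By a *tree* we mean a finite binary decision tree with leaf values in $[0,1]$. Its tests have the form $z_l=1$ on $\{0,1\}^d$, and $k_l\ge\theta$ on $[0,1]^d$. Its depth is the largest number of tests on a branch. We write $z\circ k=(z_lk_l)_{l\le d}$.

**Lemma 6.** *(a) For the RTC construction and each fixed $k$, the function $z\mapsto f(z\circ k,R)$ on $\{0,1\}^d$ is a.s. given by a tree whose depth $H$ satisfies*
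$$\mathbb P(H\ge h)\le\frac{(2\Lambda)^h}{h!},\qquad h\ge0. \tag{5}$$

*(b) For the DT construction, the function $f(\cdot,R)$ on $[0,1]^d$ is a.s. given by a tree whose depth satisfies (5). The coordinates $(t,u)$ of the Poisson points determine this tree apart from its thresholds. Given these coordinates, the distinct thresholds are independent and uniform on $[0,1]$.*

*Proof.* (a) We simulate the path without reading $z$ in advance. Start the RTC construction with the rate constants $k$. Suppose that reaction $j$ is about to fire, that $l=\iota(j)\ne0$, and that $z_l$ has not yet been read. Then read $z_l$. If it equals 1, let the reaction fire. If it equals 0, cancel this firing and give rate zero from now on to all reactions with index $l$.

No reaction with index $l$ fires before $z_l$ is read. Hence the resulting path solves (2) for $z\circ k$, whatever the unread coordinates of $z$ are. This defines a tree.

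To prove (5), prescribe the answers to the first $h-1$ readings. The procedure becomes the RTC construction of a jump process whose state also records the readings made so far. By the lack of memory of the $N_j$, each clock rings with its current rate [11, Section 6.4]. By (1), readings occur with intensity at most $\Lambda$. The probability that $h$ of them occur by time 1 is therefore at most $\Lambda^h/h!$. Summing over the $2^{h-1}$ prescriptions gives (5).

(b) Go through the Poisson points in order of time. At a point $(t,u,\theta)$ of reaction $j$ with $\iota(j)\ne0$ and $u\le b_j(Y_{t-})$, make the test $k_{\iota(j)}\ge\theta$ and continue on both branches. The thresholds do not affect which points are met along a branch with prescribed answers. They are independent uniform marks of those points. Along such a branch, tests occur with intensity at most $\Lambda$, so (5) follows as before. ∎

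## 2.4. Schemes for the RTC construction

We use the following form of the multilevel method [13, 15, 23].

**Lemma 7.** *For $i\ge1$, let a scheme with $n_i$ evaluations return a random element $\Delta_i$ of a Hilbert space. Suppose that, for all networks, $\mathbb E\|\Delta_i\|^2\le\beta_i$ and $\mathbb En_i^2\le\tau_i^2$, where $\beta_i>0$ and $\tau_i\ge1$. Suppose also that*
$$\Sigma=\sum_ii\sqrt{\tau_i\beta_i}<\infty.$$
*Then $\sum_i\mathbb E\Delta_i$ has an unbiased scheme with worst-case inefficiency constant at most $\Sigma^2$. For every $n$ it also has a scheme with at most $n$ evaluations and mean squared error at most $16\Sigma^2/n$. Both are nonadaptive if the given schemes are.*

*Proof.* For the first claim, draw a level $I$ with probabilities $p_i$ proportional to $\sqrt{\beta_i/\tau_i}$, and return $\Delta_I/p_I$. The expected cost times the second moment is at most $(\sum_i\sqrt{\tau_i\beta_i})^2$.

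For the second claim, give level $i$ the budget $n/(2i^2)$. These budgets sum to less than $n$. Estimate $\mathbb E\Delta_i$ by the average of $M_i=\lfloor n/(4i^2\tau_i)\rfloor$ independent copies. Use zero instead if $M_i=0$ or if the budget would be exceeded.

If $M_i=0$, the squared error is at most $\beta_i\le4i^2\tau_i\beta_i/n$. If $M_i\ge1$, Chebyshev's inequality bounds the probability of exceeding the budget by $1/M_i$. The mean squared error is then at most $2\beta_i/M_i\le16i^2\tau_i\beta_i/n$. Minkowski's inequality completes the proof. ∎

**Recovering a tree.** For each $h\ge1$ there is a set $\mathcal Z_h\subset\{0,1\}^d$ which meets every subcube of codimension at most $2h$ and satisfies
$$|\mathcal Z_h|\le2h\,4^h\log(2d+1)+1 .$$
Indeed, there are at most $(2d+1)^{2h}$ such subcubes, each of relative size at least $4^{-h}$. A union bound shows that independent uniform points work with positive probability.

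Two trees of depth at most $h$ which agree on $\mathcal Z_h$ agree everywhere. This is because the two leaves containing a given point intersect in a subcube of codimension at most $2h$.

Let $F$ be given by a tree of depth $H$. Define $F_h$ to be the function which is given by a tree of depth at most $h$ and agrees with $F$ on $\mathcal Z_h$. Put $F_h=0$ if there is none, and $F_0=0$. Then $F_h=F$ for $h\ge\max(H,1)$, so
$$F_h\ne F_{h-1}\ \Longrightarrow\ H\ge h-1. \tag{6}$$
The difference $F_h-F_{h-1}$ is found from at most $\tau_h=C^h\log d$ nonadaptive evaluations.

**Linear coefficients.** Draw $K\sim\mu$ and let $F(z)=f(z\circ K,R)$. Write $\mathbf 1=(1,\dots,1)$, let $e_l$ be the $l$th unit vector, and put
$$\mathcal L(F)_l=\big(F(\mathbf 1)-F(\mathbf 1-e_l)\big)\psi(K_l).$$
The variable $F(\mathbf 1-e_l)$ is independent of $K_l$, and $\mathbb E\psi(K_l)=0$. Hence $\mathbb E\mathcal L(F)=\mathrm{lin}(m)$.

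A tree of depth at most $h$ reads at most $h$ coordinates at the point $\mathbf 1$. Therefore $\|\mathcal L(F_h)\|^2\le3h$. For $\Delta_h=\mathcal L(F_h-F_{h-1})$, implication (6) gives
$$\mathbb E\|\Delta_h\|^2\le12h\,\mathbb P(H\ge h-1).$$
By (5) this decays faster than any exponential. Lemma 7 thus applies with $\Sigma^2\le C\log d$.

For $\mathrm{lin}(v)$ we use, as in [6], the function
$$\tfrac12\big(f(k,R)-f(k,R')\big)^2 \tag{7}$$
of two independent noise variables. Its expectation is $v(k)$, and one evaluation of it costs two runs. It is given by a tree of depth at most $H+H'$, whose tail also decays faster than any exponential. The same argument applies. This proves the second claim of Theorem 3(c) and the RTC claim of Theorem 4.

**The whole conditional expectation.** Now draw $K^*$ with independent coordinates from the arcsine distribution on $[0,1]$, and let $F(z)=f(z\circ K^*,R)$. Write
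$$F(z)=\sum_{u\subset\{1,\dots,d\}}F^{u}\prod_{l\in u}z_l .$$
Inclusion–exclusion and Lemma 5 give
$$\mathbb E(F^u\mid K^*)=\sum_{\nu:\ \operatorname{supp}\nu=u}\gamma_\nu(K^*)^\nu. \tag{8}$$

Let $T_\nu$ be the products of shifted Chebyshev polynomials, orthonormal for the distribution of $K^*$. Put $J=\lceil\log n\rceil+1$ and
$$\mathcal K_u(k)=\sum_{\operatorname{supp}\nu\subset u,\ |\nu|\le J}T_\nu(k)T_\nu(K^*),\qquad \mathcal T(F)=\sum_uF^u\mathcal K_u .$$

The arcsine density is at least $2/\pi$. For a function of the coordinates in $u$, the squared norm in $L^2(\mu)$ is therefore at most $(\pi/2)^{|u|}$ times its squared arcsine norm. Also $T_\nu^2\le2^{|u|}$ when $\operatorname{supp}\nu\subset u$. It follows that
$$\|\mathcal K_u\|^2\le\pi^{|u|}\binom{J+|u|}{|u|}.$$

By (8), $\mathbb E\mathcal T(F)$ is obtained from $m$ by projecting each monomial, in the arcsine norm, onto the polynomials of degree at most $J$ in the same variables. Monomials of degree at most $J$ are unchanged. Since $|\operatorname{supp}\nu|\le|\nu|$, inequality (4) gives
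$$\|\mathbb E\mathcal T(F)-m\|\le\sum_{j>J}\Big(\frac\pi2\Big)^{j/2}\frac{(2\Lambda)^j}{j!}\le Ce^{-J}\le\frac Cn. \tag{9}$$

A tree of depth at most $h$ has nonzero coefficients only for $|u|\le h$. Their absolute values sum to at most $3^h$, by induction on the representation $z_lG_1+(1-z_l)G_0$. For $\Delta_h=\mathcal T(F_h-F_{h-1})$, relations (5) and (6) thus give
$$\mathbb E\|\Delta_h\|^2\le\beta_h:=\frac{C^h}{h!}\binom{J+h}{h}.$$

We have $\binom{J+h}h\le(1+1/t)^J(1+t)^h$ for every $t>0$. Take $t=\sqrt J$ and apply the Cauchy–Schwarz inequality with weights $2^{-h}$. This yields
$$\Sigma^2\le(\log d)\sum_{h\ge1}\frac{C^h}{h!}\binom{J+h}h\le(\log d)\exp\big(\sqrt J+C(1+\sqrt J)\big).$$
Lemma 7 and (9) prove the first claim of Theorem 3(c). ∎

## 2.5. A scheme for the DT construction

For the DT construction, the dependence on the continuous values of the rate constants can also be recovered cheaply. The next lemma is proved in Appendix B.

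**Lemma 8.** *For the DT construction and each $i\ge1$, there is an adaptive scheme which uses one noise variable $R$, makes $n_i$ evaluations, and returns a function $g_i$ with*
$$(\mathbb En_i^2)^{1/2}\le C2^i\log d,\qquad \mathbb E\|g_i-f(\cdot,R)\|^2\le C2^{-i}i^{-6}.$$
*The same holds, with two noise variables, for the function (7).*

*Proof of Theorem 3(d) and of the DT claim of Theorem 4.* Put $g_0=0$ and $\Delta_i=g_i-g_{i-1}$, with both terms computed from the same noise. Then $\sum_i\mathbb E\Delta_i=m$. Lemma 7 applies with $\tau_i=C2^i\log d$ and $\beta_i=C2^{-i}i^{-6}$, so
$$\Sigma\le C\sqrt{\log d}\,\sum_ii^{-2}.$$
For $v$ we use (7). ∎

## 2.6. Lower bounds

Put $\lambda=\min(\Lambda,1)$. Given integers $r$ and $B$ with $rB\le d$, fix $r$ disjoint blocks of $B$ parameter indices. Choose one index $\sigma_a$ from the $a$th block, uniformly and independently, and let $S=\{\sigma_1,\dots,\sigma_r\}$. Given an estimate of one of the four vector estimands, let $\hat\sigma_a$ be the position of its largest coordinate in the $a$th block.

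Suppose that the true coordinate at $\sigma_a$ exceeds every other true coordinate in its block by at least $\delta$. Then
$$\hat\sigma_a\ne\sigma_a\ \Longrightarrow\ \text{the squared error on the $a$th block is at least }\delta^2/2. \tag{10}$$

*Proof of the lower bound in Theorem 3(a).* Take $r=\lceil8n/\log d\rceil$ and $B=\lceil\sqrt d\rceil$. For large $d$ we have $rB\le d$ and $B\ge2^{12}$.

Start with one molecule of a species $X$. For each $l\in S$ include a reaction $X\to Z$ with rate $\lambda k_l/(2r)$. The output is the number of molecules of $Z$. Then
$$m(k)=1-\exp\Big(-\frac\lambda{2r}\sum_{l\in S}k_l\Big)<\frac25,\qquad v=m(1-m).$$
Both $\partial_lm$ and $\partial_lv$ are at least $\lambda/(20r)$ for $l\in S$, and both vanish for other $l$. By (3), implication (10) holds with $\delta=c/r$.

Condition on the internal randomness of the scheme. Whatever the construction, the sequence $\mathcal O$ of received values consists of at most $n$ bits. Since the $\sigma_a$ are independent, their mutual informations with $\mathcal O$ satisfy
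$$\sum_aI(\sigma_a;\mathcal O)\le I(S;\mathcal O)\le n\log2 .$$
Fano's inequality (A.3) gives
$$\sum_a\mathbb P(\hat\sigma_a\ne\sigma_a)\ge r-\frac{(n+r)\log2}{\log B}\ge\frac r2 .$$
The mean squared error is therefore at least $c/r\ge c(\log d)/n$. ∎

For the GD construction, the indices can be hidden much more effectively. The next lemma is proved in Appendix C.

**Lemma 9.** *Let $B\ge2^{12}$, $rB\le d$, $0<\alpha\le1/r$ and $n\alpha^2\le\frac18\log B$. Consider a scheme for one of the four vector estimands which makes at most $n$ evaluations. Suppose that, for each value of its internal randomness, it can request at most $Q$ different pairs over all sequences of answers in $\{0,1\}$.*

*Then there is a random first-order mass action network in $\mathcal N(d,\Lambda)$, with one molecule and at most $CdQ^6\alpha^{-2}$ reactions, which has the following property. Under the GD construction, the squared error on each given block is at least $c\alpha^2$ with probability at least $1/2$.*

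*Proof of Theorem 3(b).* We may take $Q=n$ for a nonadaptive scheme and $Q=2^n$ in general. Lemma 9 bounds the worst-case mean squared error from below by $cr\alpha^2$.

For the first bound, take
$$r=\big\lceil4\sqrt{n/\log d}\,\big\rceil,\qquad \alpha=1/r,\qquad B=\lceil\sqrt d\rceil .$$
For the second, take
$$B=2^{12},\qquad \alpha=n^{-1/2},\qquad r=\min\{\lfloor\sqrt n\rfloor,\lfloor d/B\rfloor\}. \tag{11}$$
For large $d$ both choices satisfy the assumptions of the lemma. In both cases $\alpha^{-2}\le Cn$, which gives the stated numbers of reactions. ∎

*Proof of the GD claim of Theorem 4.* The unbiased estimator $(f(K,R)\psi(K_l))_{l\le d}$ has second moment at most $d$. The same holds with (7) in place of $f$. This gives the upper bound.

Conversely, suppose that an unbiased scheme has expected cost at most $\tau$ and variance at most $\beta$ on all networks. Choose $n\ge\max(d^2,8\tau)$ and average $M=\lfloor n/(4\tau)\rfloor$ independent copies. By Markov's inequality, the averaged scheme exceeds $n$ evaluations with probability at most $1/4$.

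Apply Lemma 9, with the choice (11), to this scheme stopped after $n$ evaluations. The scheme which is not stopped then has squared error at least $c/n$ on each block with probability at least $1/4$. Hence $\beta/M\ge cd/n$. Since $M\ge n/(8\tau)$, we obtain $\tau\beta\ge cd$. ∎

## 2.7. Total sensitivity indices

Let $g=\sum_ug_u$ be the ANOVA decomposition, and let $V_l^{tot}(g)=\sum_{u\ni l}\|g_u\|^2$ be the total index.

**Corollary 10.** *For the vector $\big(\sqrt{V_l^{tot}(g)}\big)_{l\le d}$, with $g=m$ or $g=v$, the lower bounds of Theorem 3 hold unchanged. The upper bounds stated there for all six estimands hold with an additional factor $C\log(n+1)$.*

*Proof.* We have $\mathrm{sd}_l(g)^2\le V_l^{tot}(g)\le\sup|\partial_lg|^2/12$. Thus the square roots of the total indices obey the same derivative bounds as in (3), which is all that the lower bounds use.

This vector is 1-Lipschitz for the seminorm $\|g\|_*=(\sum_u|u|\,\|g_u\|^2)^{1/2}$. Given an estimate $\hat g$, discard its ANOVA terms with $|u|>J$, where $J=\lceil\log n\rceil+1$. The error in $\|\cdot\|_*$ is then at most $\sqrt J\,\|\hat g-g\|$ plus the seminorm of the part of $g$ with $|u|>J$.

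Only monomials of degree $j>J$ contribute to that part, and each has seminorm at most $\sqrt j$. By Lemma 5 and $v=m_2-m^2$, the absolute values of the coefficients of degree $j$ sum to at most $2(4\Lambda)^j/j!$. The second term is therefore at most $C/n$. ∎

# Conclusions

We have shown that exact simulation methods are not interchangeable in black-box sensitivity analysis. On $\mathcal N(d,\Lambda)$, for large $d$ and $\log d\le n\le\sqrt d$, the minimax error of every construction lies between the orders $(\log d)/n$ and $\sqrt{(\log d)/n}$. The GD method is at the upper end of this range and double thinning is at the lower end. The RTC method is within a factor $e^{O(\sqrt{\log n})}$ of the lower end, and attains it for the linear coefficients. In the worst case, therefore, no choice of estimator removes the dependence on the simulation method observed in [6].

Three questions remain open.

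1. Is an unbounded factor such as $e^{C\sqrt{\log n}}$ necessary for the RTC method?
2. Does the RTC bound persist when all requested rate constants must stay away from zero?
3. Can adaptive schemes do substantially better with the GD method when the number of reactions is polynomially bounded?

# Appendix A. Mathematical background

Let $(K^{(t)},y_t)$, $t\le n$, be independent and identically distributed, with $K^{(t)}\sim\mu$ and $y_t\in[0,1]$. Suppose that the regression function $m$ belongs to a class $\mathcal P$ of functions bounded by $b$. Symmetrization and the contraction inequality [17, Chapters 4 and 6] show that a least squares estimator over $\mathcal P$ satisfies
$$\mathbb E\|\hat m-m\|^2\le C_b\,\mathbb E\sup_{g\in\mathcal P}\Big|\frac1n\sum_{t\le n}\epsilon_tg(K^{(t)})\Big|. \tag{A.1}$$
Here the $\epsilon_t$ are independent random signs and $C_b$ depends only on $b$. For $M$ functions bounded by 1, Hoeffding's lemma gives
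$$\mathbb E\max_{i\le M}\Big|\frac1n\sum_{t\le n}\epsilon_tg_i(K^{(t)})\Big|\le\sqrt{\frac{2\log(2M)}n}. \tag{A.2}$$

Let $\sigma$ be uniform on $B$ values, and let $\hat\sigma$ be a function of an observation $\mathcal O$. Fano's inequality [10] states that
$$\mathbb P(\hat\sigma\ne\sigma)\ge1-\frac{I(\sigma;\mathcal O)+\log2}{\log B}. \tag{A.3}$$
By convexity, $I(\sigma;\mathcal O)$ is at most the largest Kullback–Leibler divergence between the distributions of $\mathcal O$ given two values of $\sigma$. The divergence between Bernoulli distributions with parameters $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$.

# Appendix B. Proof of Lemma 8

Consider the tree of Lemma 6(b). It has depth $H$ and fewer than $2^H$ tests. By (5), every exponential moment of $H$ is bounded uniformly over the class.

Let $\Gamma$ be the smallest distance between two of the numbers $0$, $1$ and the distinct thresholds. Given the coordinates $(t,u)$ of the Poisson points, a union bound shows that $\Gamma<y$ has probability at most $4^Hy$. Put
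$$\Xi=(H+1)\log_2(2/\Gamma).$$
The conditional expectation of $\Xi^6$ is then at most $C(H+1)^{12}$. Consequently
$$\mathbb E\big(4^H(H+1)^2\,\Xi^6\big)\le C. \tag{B.1}$$

**The scheme.** Let $N=2^i$, and let $G$ be the grid $\{0,N^{-2},\dots,1-N^{-2}\}^d$. Let $F(k)$ be the value of $f(\cdot,R)$ at $k$ rounded down to $G$. Up to a null set, $F$ is given by the same tree with its thresholds rounded up to multiples of $N^{-2}$. In particular,
$$\mu\big(F\ne f(\cdot,R)\big)\le2^HN^{-2}. \tag{B.2}$$

Draw a sample $\mathcal X$ of $N$ independent uniform points of $G$. The scheme keeps a set $\Theta$ of pairs $(l,\theta)$, initially empty, which represent the tests $k_l\ge\theta$. For $x\in G$, let $\lfloor x\rfloor_\Theta$ have as its $l$th coordinate the largest $\theta\le x_l$ with $(l,\theta)\in\Theta$, or zero if there is none.

In each pass, evaluate $F(x)$ and $F(\lfloor x\rfloor_\Theta)$ for all $x\in\mathcal X$. Stop if the two values always agree.

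Otherwise choose an $x$ for which they differ. Join $\lfloor x\rfloor_\Theta$ to $x$ by an increasing grid path, which has at most $dN^2$ steps. Bisection finds two consecutive points with different values of $F$. Suppose that they differ in coordinate $l$, where they equal $\theta-N^{-2}$ and $\theta$. Then $(l,\theta)$ is a test of the tree of $F$, since otherwise both points would reach the same leaf. It is not in $\Theta$, by the definition of $\lfloor x\rfloor_\Theta$. Add it to $\Theta$ and begin another pass.

There are at most $2^H$ passes. Hence
$$n_i\le2^H\big(2N+\lceil\log_2(dN^2)\rceil\big),$$
which proves the cost bound.

When the scheme stops, $x\mapsto F(\lfloor x\rfloor_\Theta)$ agrees with $F$ on $\mathcal X$. This function is given by a tree of depth at most $H$ with tests in $\Theta$, because after rounding each test is either constant or equivalent to a test in $\Theta$. Let $g_i$ be a tree of least depth which has its tests in $\Theta$ and agrees with $F$ on $\mathcal X$. It can be found without further evaluations, and its depth is at most $H$.

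**The error.** Let $\mathcal B$ be the family of boxes defined by at most $2H$ tests of the tree of $F$ or their negations. This family does not depend on $\mathcal X$, and $|\mathcal B|\le2^{2H(H+1)}$. Let $M$ be the largest measure of a box in $\mathcal B$ which contains no point of $\mathcal X$, with $M=0$ if there is none.

The set $\{g_i\ne F\}$ is a union of at most $4^H$ intersections of two leaves. Each of them belongs to $\mathcal B$ and misses $\mathcal X$. By (B.2),
$$\|g_i-f(\cdot,R)\|^2\le4^HM+2^HN^{-2}. \tag{B.3}$$
Moreover,
$$\mathbb P(M\ge y\mid R)\le|\mathcal B|e^{-Ny},\qquad\text{so}\qquad \mathbb E(M\mid R)\le\frac{1+\log|\mathcal B|}N\le\frac{C(H+1)^2}N .$$

On the event $\Xi>i/4$ we have $1\le(4\Xi/i)^6$. By (B.1), this event contributes at most $C2^{-i}i^{-6}$ to $\mathbb E(4^HM)$.

On the event $\Xi\le i/4$ we have $H\le i/4$ and $\Gamma\ge2N^{-2}$. Each constrained side of a box in $\mathcal B$ of positive measure then has length at least $\Gamma-N^{-2}\ge\Gamma/2$. Such a box has measure at least
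$$(\Gamma/2)^{2H}\ge2^{-2\Xi}\ge N^{-1/2}.$$
On this event, therefore,
$$\mathbb E(4^HM\mid R)\le4^H|\mathcal B|e^{-\sqrt N}\le2^{Ci^2}e^{-2^{i/2}}\le C2^{-i}i^{-6}.$$
Taking expectations in (B.3) proves the error bound.

For the function (7), attach a copy of the second tree to every leaf of the first. The resulting tree has depth at most $H+H'$, and its distinct thresholds are again conditionally independent and uniform. The same proof applies. ∎

# Appendix C. Proof of Lemma 9

**The network.** Put
$$\eta=\frac1{100Q^2},\qquad \bar w=\frac{\lambda\alpha}{1000\,d},\qquad D=\Big\lceil\frac1{\eta^3\bar w}\Big\rceil .$$
Draw $S$ as in Section 2.6. Independently, draw the following mutually independent variables:

- weights $w_1,\dots,w_d$, uniform on $[0,\bar w]$;
- rates $W_1,\dots,W_D$, uniform on $[0,1]$;
- labels $\ell_1,\dots,\ell_D$, equal to $0$, $1$ or $*$ with probabilities $\frac14$, $\frac14$ and $\frac12$.

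Start with one molecule of $X$. The reactions are listed in the following order.

1. For $j=1,\dots,D$, a known reaction with rate $1/(2D)$. It is $X\to\emptyset$, $X\to Z$ or $X\to X_j$, according as $\ell_j$ is $0$, $1$ or $*$.
2. For $l=1,\dots,d$, the reaction $X\to\emptyset$ with rate $w_lk_l$.
3. For each $j$, the known reaction $X_j\to Z$ with rate $W_j$, and for each $l\in S$ a reaction $X_j\to Z$ with rate $\lambda\alpha k_l$.

The output is the number of molecules of $Z$, and $\mathcal Y$ is the set of reachable states. Condition (1) holds. There are $D(r+2)+d\le CdQ^6\alpha^{-2}$ reactions. Write
$$q(k)=\frac12+\sum_lw_lk_l,\qquad s(k)=\lambda\alpha\sum_{l\in S}k_l\le1 .$$

**The estimands.** Conditioning on the first reaction gives
$$m(k)=\frac1{2D}\sum_{j\le D}\int_0^1e^{-q(k)t}\Big(\mathbb 1_{\{\ell_j=1\}}+\mathbb 1_{\{\ell_j=*\}}\big(1-e^{-(W_j+s(k))(1-t)}\big)\Big)\,dt .$$
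In particular $m\le1-e^{-1/2}<2/5$.

Let $\mathcal G$ be the event that at least $D/4$ labels equal $*$. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le4/D<1/20$. Regard $m$ as a function of $q$ and $s$. On $\mathcal G$,
$$\frac{\partial m}{\partial s}\ge\frac{e^{-2}}{16}>\frac1{120},\qquad\Big|\frac{\partial m}{\partial q}\Big|\le\frac14 .$$

Since $v=m(1-m)$, we have $\partial_lv=(1-2m)\partial_lm$ with $1-2m\in[\frac15,1]$. Hence both $\partial_lm$ and $\partial_lv$ are at least $\lambda\alpha/625$ for $l\in S$. For $l\notin S$ their absolute values are at most $\lambda\alpha/4000$. By (3), implication (10) holds on $\mathcal G$ with $\delta=\lambda\alpha/3000$.

**The answers of the simulator.** Consider a request $(k,i)$, and let $E_1,U_1,E_2$ be the corresponding components of $R_i$. Call the request *live* if $E_1\le q(k)$ and $U_1q(k)\le\frac12$. A request which is not live has answer 0.

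In a live request, the first reaction to fire has the number
$$j=\lceil2D\,U_1q(k)\rceil\in\{1,\dots,D\},$$
which we call its *cell*. If $\ell_j\in\{0,1\}$, the answer is $\ell_j$. If $\ell_j=*$, the answer is the indicator of
$$E_2\le\big(W_j+s(k)\big)\big(1-E_1/q(k)\big). \tag{C.1}$$
Whether a request is live, and which cell it has, depend only on the request, the weights and the noise.

**Requests with the same cell.** Fix the internal randomness of the scheme. Its possible requests then form a deterministic set with at most $Q$ elements. Call two of them *conflicting* if they are live, have the same cell, and have different answers. We bound the probability of a conflict between $(k,i)$ and $(k',i')$ in three cases.

*Case 1: $i\ne i'$.* The two uniform variables are independent. The cells coincide with probability at most $1/D\le\eta$.

*Case 2: $i=i'$ and $\|k-k'\|_\infty>\eta$.* Equality of the cells implies $U_1|q(k)-q(k')|<1/(2D)$. Choose $l$ with $|k_l-k'_l|>\eta$. Given the other weights, $q(k)-q(k')$ is uniform on an interval of length at least $\eta\bar w$. Treating the event $U_1\le\eta$ separately, we bound the probability of equal cells by
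$$\eta+\frac1{D\eta^2\bar w}\le2\eta .$$

*Case 3: $i=i'$ and $\|k-k'\|_\infty\le\eta$.* Here $|s(k)-s(k')|\le\eta$ and $|1/q(k)-1/q(k')|\le4\eta$. If both requests are live and have the same cell, the right-hand sides of (C.1) differ by at most $\eta+8\eta E_1$. The variable $E_2$ is independent of all the others and has density at most 1. A conflict thus has probability at most $9\eta$.

The probability that any conflict exists is therefore at most $9\eta Q^2/2<1/20$.

**A modified experiment.** Change the simulator as follows. A live request whose cell has been visited before receives the answer given at the first visit. All other requests receive their true answers. If there is no conflict, induction on the requests shows that the scheme runs identically in the two experiments.

Fix a block $a$. Condition on the weights, on all noise variables, and on $\sigma_{a'}$ for $a'\ne a$. The index $\sigma_a$ remains uniform on its block.

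In the modified experiment, the answer to a request which is not live, or which visits an old cell, is determined by the past and does not otherwise depend on $\sigma_a$. At a new cell $j$, the pair $(\ell_j,W_j)$ is independent of the past and of $\sigma_a$. By (C.1), the answer is then a Bernoulli variable with parameter
$$\frac14+\frac12\,\mathbb P\big(W\ge y-s(k)\big)\in\Big[\frac14,\frac34\Big],\qquad y=\frac{E_2}{1-E_1/q(k)},$$
where the probability refers only to $W\sim\mathrm U(0,1)$.

Changing $\sigma_a$ changes $s(k)$ by at most $\alpha$, and so changes this parameter by at most $\alpha/2$. By the chain rule, the divergence between the distributions of the answers for two values of $\sigma_a$ is at most
$$n\cdot\frac{16}3\cdot\frac{\alpha^2}4\le\frac{\log B}6 .$$
By (A.3) and $B\ge2^{12}$, in the modified experiment
$$\mathbb P(\hat\sigma_a\ne\sigma_a)\ge1-\frac16-\frac1{12}=\frac34 .$$

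In the true experiment, $\mathcal G$ and $\hat\sigma_a\ne\sigma_a$ therefore hold together with probability at least $\frac34-\frac1{20}-\frac1{20}>\frac12$. Implication (10) completes the proof. ∎
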